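# Understanding Self-Calibration of Nonparametric Cameras: Three Views Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric camera assigns an arbitrary viewing ray to each pixel, and thus covers fisheye lenses, curved mirrors and refractive windows. Whether the rays can be learned from image matches alone is a basic question about this model. Existing guarantees require that the camera have a single viewpoint and undergo pure rotations or pure translations. This work treats unknown general poses and non-central cameras, in the population setting where the matched points fill a volume. The starting point is the shared component identification argument from nonlinear multiview learning, which is extended from functions to perturbations of the whole imaging system. Three views are shown to determine all rays and the scene up to a projective transformation, provided that one camera does not satisfy a fixed polynomial differential equation. Two such cameras locally admit exactly two reconstructions, namely the scene and its projective dual. For one such camera in unknown general motion, three views give Euclidean self-calibration, and two never do. For a moving central camera, three views remove all non-projective distortion on the pixels that they have in common.

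## 1 Introduction

Recovering 3D structure from images requires knowing the ray along which each pixel looks. Many imaging systems are poorly described by a pinhole with a few distortion coefficients. This motivated the *generic*, or *nonparametric*, camera model, in which every pixel has its own ray (Grossberg & Nayar, 2001; Sturm et al., 2011). Such cameras can be calibrated using targets of known shape (Sturm & Ramalingam, 2004). More recent systems learn flexible ray maps directly from images (Vasiljevic et al., 2020; Wang et al., 2025).

For pinholes, learning from images is justified by the projective reconstruction theorem (Hartley & Zisserman, 2004). For nonparametric cameras, much less is known. The guarantees of Nistér et al. (2005), Espuny (2007) and Ramalingam et al. (2010) concern a *central* camera, whose rays share a point, under pure rotations or pure translations. To our knowledge, the following question has remained open: *Do image matches determine nonparametric cameras in unknown general poses, and how many views are needed?*

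In this work, we answer this question for matches that fill a volume. We build on an idea of Lyu et al. (2022): a quantity that is computable from each of two views can be differentiated along the private directions of both, and therefore depends on fewer variables. Our contributions are as follows.

**(i) Three Views - Projective Identification.** We call a camera *typical* if it avoids one fixed polynomial differential equation. We show that a typical camera and any two other cameras with non-coplanar rays have a unique projective reconstruction.

**(ii) Two Views - An Exact Two-Fold Ambiguity.** We find all local reconstructions of a pair of typical cameras. Besides the scene itself, there is exactly one. It replaces each point by the plane of its two rays.

**(iii) General Motion - Euclidean Self-Calibration.** We show that three views of a moving typical camera identify its rays, its poses and the scene up to a similarity. The number three is optimal.

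**(iv) Central and Arbitrary Cameras.** For a moving central camera, we show that three views reduce the problem to pinhole self-calibration. We also show that typicality cannot be dropped from (i), even with seven cameras.

**Notation.** Smooth means $C^\infty$, and $\mathbb P^n$ is real projective space. Further notation and all proofs are in the supplementary material.

## 2 Background: Self-Calibration and Shared Components

### 2.1 Self-Calibration

• **Parametric Cameras.** Two uncalibrated pinholes determine a general scene up to a projective transformation. With constant intrinsic parameters, three views in general motion determine it up to a similarity (Maybank & Faugeras, 1992; Hartley & Zisserman, 2004). Reconstruction theorems also exist for linear projections in any dimension (Hartley & Schaffalitzky, 2009; Ito et al., 2017) and for two-slit cameras (Trager et al., 2017). All of these models have finitely many parameters.

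• **Nonparametric Cameras.** For central cameras, three infinitesimal rotations give a projective calibration (Nistér et al., 2005), and two dense rotational flows give a metric one (Espuny, 2007). Finite pure translations and rotations were treated by Ramalingam et al. (2010). For non-central cameras, the multiview constraints are well understood when the rays are given (Pless, 2003; Ponce et al., 2016).

### 2.2 Shared Component Identification

Lyu et al. (2022) study views $x^{(q)}=g^{(q)}(z,c^{(q)})$, $q=1,2$, where the $g^{(q)}$ are unknown invertible maps and $z,c^{(1)},c^{(2)}$ vary independently. They differentiate the matching identity
$$f_{\rm S}^{(1)}(x^{(1)})=f_{\rm S}^{(2)}(x^{(2)})\tag{1}$$
in the private variables $c^{(q)}$. It follows that the matched feature equals $\gamma(z)$ for some unknown function $\gamma$.

A pair of central cameras is an instance of this model. Here $z$ is the epipolar plane, $c^{(q)}$ is the angle of the ray within that plane, and $g^{(q)}$ describes the optics. Matching therefore identifies the epipolar curves, which were learned empirically by Wexler et al. (2003). Two obstacles remain for calibration. The function $\gamma$ is left free, and non-central cameras generally have no shared variable $z$ at all.

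## 3 Understanding Ray Matching

### 3.1 Images as Nonlinear Views of a Scene Point

Let $\mathcal D\subset\mathbb R^3$ be connected and open. A scene point $s\in\mathcal D$ produces the matched pixels
$$x^{(q)}=g^{(q)}(s)\in\mathbb R^2,\qquad q=1,\dots,Q.\tag{2}$$
The point $s$ and the maps $g^{(q)}$ are unknown. Write $\mathcal X_q=g^{(q)}(\mathcal D)$.

**Assumption 1 (Straight and Distinct Rays).** Each $g^{(q)}$ is a smooth submersion, and its fiber over $x$ lies on a line $f_\star^{(q)}(x)$, the ray of $x$. The $Q$ rays through each $s\in\mathcal D$ are distinct. If $Q\ge3$, the first three rays are non-coplanar for a dense set of $s$.

For pinholes, the last condition says that the three centers are not collinear.

To describe a camera locally, choose any affine frame and index the rays by their slope $b\in\mathbb R^2$. The ray of slope $b$ is $\{(o(b)+\tau b,\tau):\tau\in\mathbb R\}$. We consider two classes, each given by a smooth *profile* $w$:
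$$\text{(I)}\quad o=w(b)\in\mathbb R^2,\qquad\qquad \text{(II)}\quad o=(I+bb^\top)\nabla w-w\,b,\quad w(b)\in\mathbb R.\tag{3}$$
Class (I) is unrestricted. Class (II) describes rays normal to a wavefront (Appendix G). By the Malus–Dupin theorem, a pinhole placed behind mirrors and lenses has this property, so we want a notion of typicality within this class too.

Our proofs produce two nonzero polynomials $\Delta_{\rm I}$ and $\Delta_{\rm II}$ in $b$ and finitely many derivatives of $w$. They have rational coefficients and do not depend on the cameras, the poses or the scene.

**Definition 1 (Typical Camera).** A camera is *typical* if, near each point of a dense subset of $\mathcal D$, its rays have the form (I) with $\Delta_{\rm I}\ne0$ or the form (II) with $\Delta_{\rm II}\ne0$, in some affine frame.

**Proposition 1.** *There is an integer $k_0$ such that the following holds. For every smooth profile $w$ of either class, every $k\ge k_0$, and Lebesgue-almost every polynomial profile $p$ of degree at most $k$, a camera with profile $w+p$ is typical.*

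Thus, within either class, almost every perturbation of any design is typical. So is almost every polynomial design of sufficiently high degree.

**Learning Goals.** We aim to recover the ray maps $f_\star^{(q)}$ and the scene points from the matches (2).

### 3.2 A Ray Matching-Based Learning Criterion

The learner assigns a line to every pixel and requires the lines of matched pixels to meet. Let $h(s)$ denote the meeting point for the match generated by $s$. The population criterion is
$$\begin{aligned}\text{find}\quad&\hat f^{(q)}:\mathcal X_q\to\{\text{lines of }\mathbb P^3\},\qquad q=1,\dots,Q,\\ \text{subject to}\quad&h(s)\in\hat f^{(q)}\big(g^{(q)}(s)\big)\quad\text{for all }s\in\mathcal D\text{ and all }q,\\&h:\mathcal D\to\mathbb P^3\text{ is a smooth local diffeomorphism.}\end{aligned}\tag{4}$$
The last constraint prevents collapse, as the invertibility constraint does in Lyu et al. (2022). It can be checked without knowing $s$, because the matches form an immersed three-dimensional manifold. The *estimated* cameras need not be typical or belong to either class in (3).

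Every projective transformation $H$ gives a solution $h=H$, $\hat f^{(q)}=Hf_\star^{(q)}$. This ambiguity is unavoidable.

**Remark 1.** Matches fill a volume when a rig watches moving objects or tracer particles, as in Wieneke (2008). For a rig, a single surface is not enough. If each camera sees the surface one-to-one, then any other surface, with any rays through its points, explains the same matches.

### 3.3 Identifiability Results

Our first result is a projective reconstruction theorem for nonparametric cameras.

**Theorem 1 (Three-View Identification).** *Under Assumption 1, let $Q\ge3$ and let camera 1 be typical. Then every solution of (4) satisfies $h=H$ and $\hat f^{(q)}=Hf_\star^{(q)}$ for one projective transformation $H$ and all $q$.*

The other cameras are arbitrary. They may be pinholes, copies of camera 1, or chosen adversarially after camera 1 is fixed.

For $Q=2$, let $\pi(s)$ be the plane spanned by the two rays through $s$. We regard it as a point of the dual projective space, which we identify with $\mathbb P^3$. The planes through a ray form a line of that space. Hence $\pi$ solves (4) wherever it is a local diffeomorphism. This duality is classical. The next theorem shows that it is the only further ambiguity.

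**Theorem 2 (Two-View Classification).** *Under Assumption 1, let $Q=2$ and let both cameras be typical. There is an open dense set $\mathcal D_0\subset\mathcal D$, depending only on the cameras, with the following property. On every nonempty connected open $\mathcal U\subset\mathcal D_0$, the solutions of (4) are exactly*
$$h=H\qquad\text{and}\qquad h=H\circ\pi,$$
*where $H$ is a projective transformation. These two families are disjoint.*

In particular, Theorem 1 fails with two views. Theorem 2 requires no independence between the two cameras and no general position of their poses.

Next, consider one moving camera. Here $f_\star^{(q)}=G_qf_\star$ for unknown rigid motions $G_q$, with $G_1=I$. The learner accordingly imposes
$$\hat f^{(q)}=\hat G_q\hat f,\qquad \hat G_q\text{ rigid},\qquad\hat G_1=I.\tag{5}$$

**Theorem 3 (Euclidean Self-Calibration).** *Under Assumption 1, let a typical camera take three views. Suppose that $\mathcal X_1$ meets both $\mathcal X_2$ and $\mathcal X_3$, and that the rotation parts of $G_2$ and $G_3$ have no common invariant line. Then, for every solution of (4)–(5), there is a similarity $H$ such that*
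$$h=H,\qquad \hat G_q=HG_qH^{-1},\qquad \hat f=Hf_\star\ \text{ on }\mathcal X_1\cup\mathcal X_2\cup\mathcal X_3.$$
*With two views, there is a solution that is not a similarity, for every camera and every motion.*

The condition on the rotations holds whenever their axes are not parallel and neither angle is $0$ or $180^\circ$.

**Idea of the proofs.** Although non-central views need not share a function, they always share a *perturbation*. Perturb the cameras and the reconstruction together. The displacement of $h(s)$ across the plane of two estimated rays can be computed from either view. It therefore obeys a linear differential equation along the rays of each view, which is a higher-order counterpart of (1). Such a quantity carries only as much information as finitely many functions of one variable. A typical camera, in contrast, carries a function of two variables. We show that any further solution of (4) would make the latter expressible through the former.

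## 4 Cameras That Are Not Typical

**Central Cameras.** Central cameras are not typical, but the argument of Section 2.2 applies to them directly. Let $f_\star(x)$ be the line through the origin with direction $\rho(x)\in\mathbb P^2$, where $\rho$ is an arbitrary smooth embedding of the sensor. Write $G_q(s)=R_qs+C_q$. In the frame of the camera, the six epipoles are $e_{pq}=[R_p^\top(C_q-C_p)]\in\mathbb P^2$, $p\neq q$.

**Theorem 4 (Central Self-Calibration).** *Under Assumption 1, let a central camera take three views with at least four distinct epipoles. Consider a solution of (4)–(5) in which $\hat f$ is central, with direction map $\hat\rho$. On every connected open $\mathcal O\subset\mathcal X_1\cap\mathcal X_2\cap\mathcal X_3$, we have $\hat\rho=K\rho$ for one invertible $3\times3$ matrix $K$.*

For matches within $\mathcal O$, what remains is pinhole self-calibration with a constant unknown matrix $K$. Three views in general motion are known to suffice for that problem (Section 2.1).

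**Arbitrary Cameras.** Without typicality or a repeated camera, many more views can be needed.

**Proposition 2.** *Under Assumption 1, let $Q=8$. Suppose that, for a dense set of $s$, no seven of the rays lie on a possibly degenerate quadric cone with vertex $s$. Then every solution of (4) is projective. For $Q=7$, the same statement is false.*

The positive part of this proposition is an application of a classical count. We include it for comparison with Theorem 1.

## 5 Related Work - Web Geometry and Differential Algebra

Criterion (4) asks which maps keep $Q$ families of lines straight. Correspondences of this kind were studied by Čech (1950). Artstein-Avidan & Slomka (2016) show that an injection of $\mathbb P^3$ is projective if it maps the lines through five points in general position onto lines. This corresponds to five central cameras. In the plane, four families of lines force projectivity (Blaschke & Bol, 1938), and we use that argument in Theorem 4. Pirio (2008) extends the approach to $n+2$ foliations by hypersurfaces in dimension $n$ and discusses more general webs. These web arguments use enough families to determine a projective connection pointwise, as Proposition 2 does. Two or three cameras are far below that threshold. The analogous planar question is Gronwall's, on three families (see Agafonov, 2017).

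The closest precedent for Theorem 2 is the two-fold ambiguity for linear projections to $\mathbb P^1$ (Hartley & Schaffalitzky, 2009), which covers pairs of two-slit cameras (Trager et al., 2017). There, the competing cameras have finitely many parameters.

Measuring "the number of variables" by the growth of derivatives is the idea behind the dimension polynomial of Kolchin (1973). Its linearization by Kähler differentials is due to Johnson (1969). We combine these tools with the two-sided differentiation of Lyu et al. (2022).

## 6 Conclusion

We determined how many views are needed to self-calibrate typical nonparametric cameras in unknown poses. Two views leave exactly a point–plane duality. Three views give a projective reconstruction for a rig and a Euclidean one for a moving camera.

The results concern noise-free matches that fill a volume. They do not cover a camera moving past a single opaque surface, and they give no finite-sample rates. The polynomials $\Delta_{\rm I}$ and $\Delta_{\rm II}$ are shown to exist but are not computed. We thus obtain identifiability for almost every design, but no practical test for a given one.

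---

# Supplementary Materials

## A Notation and Standard Facts

Write $s=(y,t)$ with $y\in\mathbb R^2$. Set $e(t)=(1,t)^\top$ and $n(t)=(-t,1)^\top$, so that $n(t)^\top e(t)=0$. A line on which $t$ is not constant has the equation $y=Ne(t)$ for a $2\times2$ matrix $N$. Its slope $a$ is the second column of $N$, and its direction is $v=(a,1)$. In the homogeneous coordinates $(y,1,t)$, the line is the column span of $\binom NI$.

Hats denote the same objects in an affine chart of the reconstruction, so $h(s)=\hat s=(\hat y,\hat t)$. Near any point, affine coordinates can be chosen so that all true and estimated rays have matrices $N_q$ and $\hat N_q$. These matrices are smooth in $s$, since the $q$th estimated ray passes through $h(s)$ in the direction $Dh\,v_q$.

For two coordinate systems $z$ and $z'$, define the vector of cubic forms
$$\Gamma[z'|z](v)=(Dz'\,v)\times D^2z'(v,v),$$
with derivatives taken with respect to $z$. At a given point, $\Gamma[z'|z]$ is the zero polynomial exactly when the two systems agree on which curves have zero curvature there. This is an equivalence relation, and it does not depend on the affine charts.

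We use the following standard facts. All fields have characteristic zero.

- **(F1)** Elements of a field that are algebraically independent over $\mathbb Q$ have linearly independent Kähler differentials (Eisenbud, 1995, §16.5).
- **(F2)** If $X$ is a derivation of a field and $p_1,\dots,p_m$ are linearly independent over $\ker X$, then the Wronskian matrix $(X^{j-1}p_i)_{i,j\le m}$ is invertible (Kolchin, 1973).
- **(F3)** An invertible linear map of the $2\times2$ matrices over a field that preserves singularity has the form $W\mapsto PWR$ or $W\mapsto PW^\top R$, with $P,R$ invertible over that field (Dieudonné, 1949).
- **(F4)** For $m\ge2$, a local diffeomorphism from a connected open subset of $\mathbb P^m$ to $\mathbb P^m$ that sends line segments into lines is projective. In particular, $\Gamma[z'|z]\equiv0$ on a connected open set makes $z'$ a projective function of $z$.

## B Shared Perturbations

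### B.1 A Lemma on Shared Variations

Let $L$ be a field with commuting derivations $\partial_1,\partial_2,\partial_3$ and a triple $s=(y,t)\in L^3$ whose Jacobian $(\partial_is_j)$ is the identity. Let $\mathcal T$ be the $L$-span of the $\partial_i$. A *chart* is a triple $z\in L^3$ with invertible Jacobian. It determines a commuting basis $\partial/\partial z_i$ of $\mathcal T$. A *constant* is an element killed by $\mathcal T$.

Let $\Omega$ be the $L$-vector space of Kähler differentials of $L$ over $\mathbb Q$. Each $X\in\mathcal T$ defines an evaluation $\omega(X)$ and a Lie derivative $X\omega$ by
$$(p\,dr)(X)=p\,Xr,\qquad X(p\,dr)=(Xp)\,dr+p\,d(Xr).$$
Call $\omega$ a *variation* if $\omega(X)=0$ for all $X\in\mathcal T$. The variations form a subspace $\mathcal V$ that is stable under Lie derivatives. On $\mathcal V$, the Lie derivative is $L$-linear in $X$ and satisfies $XY\omega-YX\omega=[X,Y]\omega$.

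For a chart $z$, put
$$\delta_zp=dp-\sum_i\frac{\partial p}{\partial z_i}\,dz_i\in\mathcal V.$$
The map $\delta_z$ is a derivation, kills $z$, and commutes with each $\partial/\partial z_i$. One can think of $\delta_zp$ as a first-order perturbation of $p$ at fixed $z$.

For $\omega\in\mathcal V$, let $\mathcal F_k(\omega)$ be the span of all $Y_1\cdots Y_j\omega$ with $j\le k$ and $Y_i\in\mathcal T$. Call $\omega$ *small* if it is a variation and $\dim\mathcal F_k(\omega)=O(k)$. By the Leibniz rule, the small variations form an $L$-subspace $\mathcal S$ that is stable under $\mathcal T$. It contains $dc$ for every constant $c$. A vector or matrix of forms is called small if its entries are.

For a nonzero $X_q\in\mathcal T$, define
$$A_q=\{p\in L:X_qp=0\},\qquad\mathcal V_q=\mathcal V\cap\operatorname{span}_L(dA_q).$$
When $X_q$ points along the rays of view $q$, the field $A_q$ consists of functions of that view's pixel.

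**Lemma 1.**

*(a) If $X_1$ and $X_2$ are linearly independent, then $\mathcal V_1\cap\mathcal V_2\subset\mathcal S$.*

*(b) Let $p_1,\dots,p_m\in L$ be linearly independent over $A_q$, and let $\omega_i\in\operatorname{span}_{A_q}(dA_q)$. If $\sum_ip_i\omega_i$ is small, then each $\omega_i$ is small.*

*Proof.* (a) Let $\omega\in\mathcal V_1\cap\mathcal V_2$, and write $\omega=\sum_ip_i\,dr_i$ with $r_i\in A_1$. The forms $X_1^j\omega=\sum_i(X_1^jp_i)\,dr_i$ stay in a finite-dimensional space. Hence $X_1^{m_1}\omega\in\mathcal F_{m_1-1}(\omega)$ for some $m_1\geq1$. Likewise, $X_2^{m_2}\omega\in\mathcal F_{m_2-1}(\omega)$ for some $m_2\geq1$.

Complete $X_1,X_2$ to a basis of $\mathcal T$ with $Y$. Modulo $\mathcal F_{k-1}(\omega)$, the factors in a word of length $k$ commute. Thus $\mathcal F_k(\omega)/\mathcal F_{k-1}(\omega)$ is spanned by the forms $Y^{k-i-j}X_1^iX_2^j\omega$ with $i<m_1$ and $j<m_2$. This gives $\dim\mathcal F_k(\omega)\le m_1m_2(k+1)$.

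(b) Since $X_q\omega_i=0$, the forms $\sum_i(X_q^jp_i)\,\omega_i$ are small for all $j$. Solve for the $\omega_i$ using (F2). $\square$

### B.2 Free Views

Fix a second chart $\hat s=(\hat y,\hat t)$. A *view* consists of a nonzero $X_q\in\mathcal T$ and two $2\times2$ matrices $N_q,\hat N_q$ over $A_q$ such that
$$y=N_qe(t),\qquad\hat y=\hat N_qe(\hat t).$$
Then $X_qs=(X_qt)\,v_q$ and $X_q\hat s=(X_q\hat t)\,\hat v_q$. In particular, $X_qt$ and $X_q\hat t$ are nonzero, and $D\hat s\,v_q$ is a nonzero multiple of $\hat v_q$. Applying $d$ gives
$$dN_q\,e(t)=dy-a_q\,dt,\qquad d\hat N_q\,e(\hat t)=d\hat y-\hat a_q\,d\hat t.\tag{B.1}$$
For $p\in A_q$, we have $\partial p/\partial t=-(\partial p/\partial y)\,a_q$. Therefore
$$\delta_sp=dp-\frac{\partial p}{\partial y}\,dN_q\,e(t)\in\mathcal V_q.\tag{B.2}$$
Since $\delta_s$ is a derivation and $\delta_st=0$, it follows that
$$\delta_sp\in\mathcal V_q\quad\text{for every }p\in L\text{ algebraic over }A_q(t).\tag{B.3}$$
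The matrix $[I,-\hat a_q]\,D\hat s$ kills $v_q$, so it equals $E_q[I,-a_q]$ for some $2\times2$ matrix $E_q$. By (B.1),
$$[I,-\hat a_q]\,\delta_s\hat s=d\hat N_q\,e(\hat t)-E_q\,dN_q\,e(t).\tag{B.4}$$
Both entries of (B.4) belong to $\mathcal V_q$.

Call a view *free* if no nontrivial $L$-linear combination of the four entries of $dN_q$ is small. We drop the index $q$ in the next two lemmas.

**Lemma 2.** *For a free view, the following hold.*

*(a) If $c\in L^2$ is nonzero, then $c^\top\delta_sa$ is not small.*

*(b) If $\delta_s\hat s$ is small, then $\Gamma[\hat s|s]=0$.*

*(c) If a constant $4\times4$ matrix $K$ satisfies $[I,-N]K\binom NI=0$, then $K$ is scalar.*

*Proof.* (a) By (B.2), $c^\top\delta_sa=c^\top dN\,(0,1)^\top-c^\top(\partial a/\partial y)\,dN\,e(t)$. This is a nontrivial combination of the entries of $dN$, because $(0,1)^\top$ and $e(t)$ are independent.

(b) The set $F=\{p\in L:\delta_sp\in\mathcal S\}$ is a subfield that is closed under the $\partial_i$. It contains $\hat s$, and hence the coefficients of $\Gamma=\Gamma[\hat s|s]$. Scale $X$ so that $Xt=1$. Since $Xv=X\hat v=0$, both $X\hat s=D\hat s\,v$ and $X^2\hat s=D^2\hat s(v,v)$ are multiples of $\hat v$. Thus $\Gamma(a,1)=0$.

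If $\Gamma\ne0$, then $a$ is a zero of a nonzero polynomial $P$ over $F$. Take $P$ of least degree, so that $\nabla P(a)\ne0$. Applying $\delta_s$ to $P(a)=0$ shows that $\nabla P(a)^\top\delta_sa$ is small. This contradicts (a).

(c) The entries of $N$ are algebraically independent over the constants. Otherwise, applying $d$ to a relation of least degree would contradict freeness. Hence, in $2\times2$ blocks,
$$K_{11}N+K_{12}-NK_{21}N-NK_{22}=0$$
is a polynomial identity in $N$. Comparing degrees gives $K_{12}=K_{21}=0$ and $K_{11}W=WK_{22}$ for all $W$. So $K$ is scalar. $\square$

The next lemma relates freeness to the profiles (3). The symbol $w_\alpha$, $\alpha\in\mathbb N^2$, stands for a partial derivative of $w$, and $1_j$ is the $j$th unit multi-index.

**Lemma 3.** *Suppose that $L$ contains a pair $b$ and elements $w_\alpha$ (pairs in class (I), scalars in class (II)) with the following properties.*

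1. *The Jacobian of $b$ has rank two, and $\partial_iw_\alpha=\sum_jw_{\alpha+1_j}\partial_ib_j$.*
2. *With $o$ given by (3) and $N^\circ=[o,b]$, we have $H\binom{N^\circ}I=\binom NIB$, where $H$ is constant and $H,B$ are invertible.*
3. *The entries of $b$ and of all the $w_\alpha$ are algebraically independent over $\mathbb Q$.*

*Then the view is free.*

*Proof.* Complete $b$ to a chart $z$, and put $\varepsilon_\alpha=\delta_zw_\alpha=dw_\alpha-\sum_jw_{\alpha+1_j}db_j$. By (F1), the entries of all the $\varepsilon_\alpha$ are linearly independent. Also, $\partial/\partial b_j$ sends $\varepsilon_\alpha$ to $\varepsilon_{\alpha+1_j}$.

Let $\varepsilon$ be a nonzero combination of these entries. Order the entries by $|\alpha|$ and then lexicographically. The derivative $\partial_b^\beta$ shifts the leading term of $\varepsilon$ by $\beta$. These derivatives are therefore independent, and $\dim\mathcal F_k(\varepsilon)\ge(k+1)(k+2)/2$. So $\varepsilon$ is not small.

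In the two classes we have, respectively,
$$\delta_zo=\varepsilon_0,\qquad\delta_zo=(I+bb^\top)(\varepsilon_{1_1},\varepsilon_{1_2})^\top-b\,\varepsilon_0.$$
In both cases the two entries are independent, since $1+b^\top b\ne0$. Suppose that $c^\top do+c'^\top db$ is small. Being a variation, it equals $c^\top\delta_zo$. This forces $c=0$, and then $c'=0$. Hence no nontrivial combination of the entries of $dN^\circ$ is small.

Finally, $[I,-N]H$ has rank two and kills $\binom{N^\circ}I$. It thus equals $B'[I,-N^\circ]$ with $B'$ invertible. Applying $d$ to $[I,-N]H\binom{N^\circ}I=0$ gives $dN\,B\equiv B'\,dN^\circ$ modulo $\mathcal S$, because $dH$ is small. So the view is free. $\square$

### B.3 From Fields to Smooth Cameras

By a *statement*, we mean a Boolean combination of polynomial equations over $\mathbb Q$ in the entries of $s,\hat s,N_q,\hat N_q$, finitely many further elements, and their derivatives. Equations with nonzero denominators are included by clearing the denominators.

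**Lemma 4.** *Suppose that a statement $\Sigma$ holds in every field as above in which certain designated views are free. Then there are nonzero polynomials $\Delta_{\rm I},\Delta_{\rm II}$, depending only on $\Sigma$ and the designated indices, with the following property. If the designated cameras are typical for these polynomials, then, for any solution of (4) and any smooth choice of the further elements, $\Sigma$ holds for the germs of these functions at a dense set of points.*

*Proof.* Assign class (I) or (II) to each designated view. The field axioms, the definitions of charts and views, and the hypotheses of Lemma 3 form a countable list of first-order axioms. Hypothesis 3 consists of one axiom $\Delta(b,(w_\alpha))\ne0$ for each nonzero rational polynomial $\Delta$. By Lemma 3, the list implies $\Sigma$. By the compactness theorem of first-order logic, finitely many of these inequations suffice. Let $\Delta_{\rm I}$ and $\Delta_{\rm II}$ be the products of the polynomials needed in each class, over all designated views and all assignments.

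Now take a nonempty open set on which the functions are defined. Shrink it so that each designated camera has the form (3) with its $\Delta$ nowhere zero. The functions in $\Sigma$, the charts, the ray matrices and the data in Lemma 3, together with all their derivatives, generate a countable $\mathbb Q$-algebra of smooth functions.

The boundary of each zero set is closed and nowhere dense. By Baire's theorem, some point $s_0$ lies on none of these boundaries. Every function of the algebra that vanishes at $s_0$ then vanishes near $s_0$. Hence the germs at $s_0$ form an integral domain, whose fraction field $L$ consists of smooth germs and is closed under differentiation.

In $L$, hypothesis 2 is the change of affine frame. Hypothesis 1 follows from the chain rule; the rank is two because the rays fill an open set. The required inequations also hold. Therefore $\Sigma$ holds in $L$. $\square$

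We apply Lemma 4 to three fixed statements, one in each of Appendices C, D and E. The polynomials in Definition 1 are the products of those obtained in these three applications.

## C Proof of Theorem 1

We first prove the following statement in $L$, assuming that view 1 is free:

> If $X_1,X_2,X_3$ are linearly independent, then $\Gamma[\hat s|s]=0$.

The directions $\hat v_1,\hat v_2,\hat v_3$ form a basis of $L^3$. Let $\theta_1,\theta_2,\theta_3$ be the dual basis of row vectors. The row $\theta_3$ kills $\hat v_1$ and $\hat v_2$. It is therefore a combination of the rows of $[I,-\hat a_q]$, both for $q=1$ and for $q=2$. By (B.4) and Lemma 1(a),
$$\theta_3\,\delta_s\hat s\in\mathcal V_1\cap\mathcal V_2\subset\mathcal S.$$
The other two pairs of views give the same conclusion for $\theta_1$ and $\theta_2$. Thus $\delta_s\hat s$ is small, and Lemma 2(b) proves the statement.

By Lemma 4 and Assumption 1, $\Gamma[\hat s|s]$ vanishes on a dense subset of $\mathcal D$. By continuity, it vanishes everywhere. By (F4), $h=H$ is projective. The line $\hat f^{(q)}(x)$ contains the image under $H$ of a segment of $f_\star^{(q)}(x)$, so it equals $Hf_\star^{(q)}(x)$. $\square$

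## D Proof of Theorem 2

The matrix $N_1-N_2$ is nonzero and kills $e(t)$, and likewise with hats. After swapping the two coordinates of $y$ or of $\hat y$ if necessary, we can write locally
$$N_1-N_2=\mu\,n(u)n(t)^\top,\qquad\hat N_1-\hat N_2=\hat\mu\,n(\hat u)n(\hat t)^\top,\qquad\mu\hat\mu\ne0.\tag{D.1}$$
Then $y^*=N_q^\top e(u)$ does not depend on $q$. The plane $\pi(s)$ consists of the points $(y',t')$ with $e(u)^\top y'=y^{*\top}e(t')$. Thus $s^*=(y^*,u)$ represents $\pi(s)$ in an affine chart of the dual space. In these coordinates, duality transposes the matrices $N_q$.

Steps 1–5 take place in a field $L$ with two free views that satisfy (D.1). Since $a_1-a_2=\mu\,n(u)\neq0$, the derivations $X_1$ and $X_2$ are independent.

**Step 1. The elements $t,u$ are algebraically independent over each $A_q$.** By symmetry, take $q=2$. Since $X_2t\ne0$, the element $t$ is transcendental over $A_2$. Applying $\delta_s$ to $e(u)^\top(a_1-a_2)=0$ gives
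$$e(u)^\top\delta_sa_1=e(u)^\top\delta_sa_2-\mu\,\delta_su.$$
The left side lies in $\mathcal V_1$. If $u$ were algebraic over $A_2(t)$, the right side would lie in $\mathcal V_2$ by (B.3). Lemma 1(a) would then contradict Lemma 2(a).

**Step 2. The triple $s^*$ is a chart.** Otherwise, $\omega=c^\top dy^*+c'\,du$ is a variation for some $(c,c')\ne0$. For each $q$,
$$\omega=e(u)^\top dN_q\,c+k_q\,du,\qquad k_q=c'+(0,1)N_qc.$$
Evaluating on $X_q$ gives $k_qX_qu=0$. By Step 1, $X_qu\ne0$, so $k_q=0$. It follows that $c\ne0$ and that $\omega\in\mathcal V_1\cap\mathcal V_2\subset\mathcal S$. This contradicts freeness.

**Step 3. Each view is direct or crossed.** Put $Z=e(u)e(t)^\top$ and $\hat Z=e(\hat u)e(\hat t)^\top$, and let $\langle\cdot,\cdot\rangle$ be the entrywise pairing. By (B.1) and (D.1), the forms
$$\sigma=\langle Z,dN_q\rangle=e(u)^\top(dy-a_q\,dt),\qquad\hat\sigma=\langle\hat Z,d\hat N_q\rangle=e(\hat u)^\top(d\hat y-\hat a_q\,d\hat t)$$
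do not depend on $q$. As functionals on $\mathcal T$, both are nonzero and kill $X_1$ and $X_2$. Hence $\hat\sigma-\lambda\sigma$ is a variation for some nonzero $\lambda\in L$. It lies in $\mathcal V_1\cap\mathcal V_2$, so
$$\langle\hat Z,d\hat N_q\rangle-\langle\lambda Z,dN_q\rangle\in\mathcal S.\tag{D.2}$$

Fix $q$. Choose an $A_q$-basis of the span of the entries of $\hat Z$. Extend it to a basis of the span of the entries of $\hat Z$ and $\lambda Z$ together, and expand (D.2) in this basis. The coefficient of any added basis element is a nontrivial combination of the entries of $dN_q$ alone. It is small by Lemma 1(b), which contradicts freeness. So no element was added.

By Step 1, the entries $1,t,u,tu$ of $Z$ are independent over $A_q$. The entries of $\lambda Z$ and those of $\hat Z$ therefore span the same four-dimensional space. Thus
$$\hat Z=\lambda\,T_q(Z)$$
for an invertible linear map $T_q$ over $A_q$. Let $T_q^*$ be its adjoint. Substituting into (D.2) and using Lemma 1(b) again gives
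$$T_q^*(d\hat N_q)\equiv dN_q\pmod{\mathcal S}.\tag{D.3}$$

We have $\det T_q(e(u)e(t)^\top)=0$. By Step 1, this is a polynomial identity in $t$ and $u$. After homogenizing, it says that $T_q$ preserves singularity. By (F3), there are invertible matrices $P,R$ over $A_q$ for which one of the following holds.

- *Direct:* $T_q(W)=PWR$. Then $e(\hat t)$ is proportional to $R^\top e(t)$, so $\hat t\in A_q(t)$.
- *Crossed:* $T_q(W)=PW^\top R$. Then $e(\hat t)=\kappa R^\top e(u)$ with $\kappa\ne0$, so $\hat t\in A_q(u)$.

Since $\hat y=\hat N_qe(\hat t)$, all entries of $\hat s$ lie in $A_q(t)$ in the direct case, and in $A_q(u)$ in the crossed case.

**Step 4. The two views are of the same kind.** Suppose, by symmetry, that view 1 is crossed and view 2 is direct. By (B.3), the entries of $\delta_s\hat s$ lie in $\mathcal V_2$. The entries of (B.4) for $q=1$ then lie in $\mathcal V_1\cap\mathcal V_2$, and so they are small.

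For view 1, we have $T_1^*(W)=RW^\top P$. Hence (D.3) gives $d\hat N_1\equiv P^{-\top}dN_1^\top R^{-\top}$ modulo $\mathcal S$. Substituting into (B.4), we find that
$$\kappa P^{-\top}dN_1^\top e(u)-E_1\,dN_1\,e(t)$$
is small. By freeness, the linear map $W\mapsto\kappa P^{-\top}W^\top e(u)-E_1We(t)$ must vanish. But its value at $W=(1,0)^\top n(t)^\top$ is $\kappa P^{-\top}n(t)\ne0$. This is a contradiction.

**Step 5. Either $\Gamma[\hat s|s]=0$ or $\Gamma[\hat s|s^*]=0$.** If both views are direct, then (B.3) places the entries of $\delta_s\hat s$ in $\mathcal V_1\cap\mathcal V_2\subset\mathcal S$. Lemma 2(b) gives $\Gamma[\hat s|s]=0$.

If both are crossed, replace $s$ by the chart $s^*$ and $N_q$ by $N_q^\top$. The spaces $\mathcal T$, $\mathcal S$ and $\mathcal V_q$ do not change. Since $y^*=N_q^\top e(u)$, we again have two free views, with $u$ in the role of $t$. The same argument gives $\Gamma[\hat s|s^*]=0$.

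**Step 6. Smooth cameras.** We have proved that (D.1) implies three conclusions: the $X_2$-Wronskian of $1,t,u,tu$ is nonzero, $s^*$ is a chart, and the alternative in Step 5 holds. Apply Lemma 4 to this statement.

Let $\mathcal D_0$ be the open set on which $\pi$ is a local diffeomorphism and $\Gamma[s^*|s]\ne0$. Taking $h$ to be the identity shows that $\pi$ is a local diffeomorphism on a dense set, and that the Wronskian is nonzero on a dense set. If $\Gamma[s^*|s]$ vanished on a connected open set where $s^*$ is a chart, then $\pi$ would be projective there by (F4). Along each ray, $u$ would be a fractional linear function of $t$, and the Wronskian would vanish. Hence $\mathcal D_0$ is dense.

Let $h$ solve (4) on a connected open $\mathcal U\subset\mathcal D_0$. The sets $\{\Gamma[\hat s|s]=0\}$ and $\{\Gamma[\hat s|s^*]=0\}$ are closed in $\mathcal U$. Their union is dense, so they cover $\mathcal U$. They are disjoint, because $\Gamma[s^*|s]\ne0$ on $\mathcal D_0$. One of them is therefore all of $\mathcal U$, and (F4) gives $h=H$ or $h=H\circ\pi$.

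Both forms solve (4), as noted in Section 3. They are different because $\pi$ is not projective on $\mathcal U$. $\square$

## E Proof of Theorem 3

By Theorem 1, $h=H$ is projective and $\hat G_q\hat f=HG_qf_\star$ on $\mathcal X_q$. In particular, $\hat f=Hf_\star$ on $\mathcal X_1$. Hence, for $q=2,3$, the transformation $K=G_q^{-1}H^{-1}\hat G_qH$ fixes the ray of every pixel in the nonempty open set $\mathcal X_1\cap\mathcal X_q$. Lemma 4, applied to the statement of Lemma 2(c), shows that $K$ is the identity transformation. Thus $\hat G_q=HG_qH^{-1}$, and $\hat f=Hf_\star$ on each $\mathcal X_q$.

It remains to show that $H$ is a similarity. Let $R_q$ be the rotation part of $G_q$. The plane that $H$ sends to infinity is invariant under $G_2$ and $G_3$. If it were a finite plane, its normal direction would be invariant under $R_2$ and $R_3$. So $H$ is affine, with some linear part $B$.

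Each $BR_qB^{-1}$ is orthogonal, so $B^\top B$ commutes with $R_2$ and $R_3$. A non-scalar symmetric $3\times3$ matrix has a simple eigenvalue, whose eigenline would be invariant under both rotations. Hence $B^\top B$ is scalar, and $H$ is a similarity.

For two views, choose orthonormal coordinates in which $G_2$ is a screw motion about the third axis. Let $H=\operatorname{diag}(1,1,2)$. Then $\hat G_2=HG_2H^{-1}$ is rigid, and $h=H$, $\hat f=Hf_\star$ solve (4)–(5). $\square$

## F Proof of Theorem 4

The points that $h$ sends to an estimated center form a discrete set. Every pixel in $\mathcal X_q$ sees a point outside this set, and we work near such points. Central projection is a submersion there. Hence $\psi=\hat\rho\circ\rho^{-1}$ is a smooth local diffeomorphism on each $\rho(\mathcal X_q)$.

Fix $p\ne q$. Use the local scene coordinates $(z,c^{(p)},c^{(q)})$, where $z$ is the angle of the epipolar plane and $c^{(p)},c^{(q)}$ are the angles between the two rays and the baseline. The pixel $x^{(p)}$ is a locally invertible function of $(z,c^{(p)})$, and likewise for $q$.

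The two estimated rays are distinct, since $Dh$ is invertible. So the estimated centers are distinct, and neither ray is the estimated baseline. The estimated epipolar plane is spanned by that baseline and either ray. Its angle can thus be computed from either view:
$$\hat z^{(p)}(z,c^{(p)})=\hat z^{(q)}(z,c^{(q)}).$$
As in Lyu et al. (2022), differentiation in $c^{(p)}$ shows that this angle depends only on $z$. Therefore, on $\rho(\mathcal X_p)$, the map $\psi$ locally sends lines through $e_{pq}$ into lines.

On $\rho(\mathcal O)$, this holds for all six epipoles. At a point outside finitely many lines, four distinct epipoles give four distinct directions $v$. In affine charts, the binary cubic form $\det(D\psi\,v,D^2\psi(v,v))$ vanishes in these four directions, so it is zero. By continuity, it is zero throughout $\rho(\mathcal O)$. Hence $\psi$ sends all line segments into lines, and (F4) applies. $\square$

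## G Proof of Proposition 1

Let $k_0$ bound the order of the derivatives in $\Delta_{\rm I}$ and $\Delta_{\rm II}$, and let $\Delta$ be the polynomial of the class considered. Choose a countable dense set of slopes $b$ for which $\Delta(b,\cdot)$ is not the zero polynomial.

At each such $b$, the map from $p$ to the $k_0$-jet of $w+p$ is affine and surjective. So $\Delta$ vanishes there only for a null set of $p$. Outside the union of these null sets, $\Delta\ne0$ on an open dense set of slopes. The map $s\mapsto b$ is a submersion, so the preimage of this set is open and dense. $\square$

For completeness, we derive (II). Put $\ell=\sqrt{1+b^\top b}$. The surface $(o,0)+\tau(b)\,(b,1)/\ell$ is normal to the rays exactly when $d\tau=-(b/\ell)^\top do$. This is locally solvable exactly when $o^\top d(b/\ell)$ is closed. Writing that form as $d(w/\ell)$ gives $(I-bb^\top/\ell^2)\,o=\nabla w-wb/\ell^2$. Multiplying by $I+bb^\top$ gives (II).

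## H Proof of Proposition 2

Fix a point at which the hypothesis holds. The vector of cubic forms
$$W(v)=v\times\big((Dh)^{-1}D^2h(v,v)\big)$$
vanishes in the eight ray directions and satisfies $v^\top W(v)=0$. Suppose that $W\ne0$. Write $W=rW_0$, where the entries of $W_0$ have no common factor and have degree $d$. The identity $v^\top W_0=0$ forces $d\in\{1,2,3\}$. By Darboux's count, such a triple has at most $d^2-d+1$ common zeros in the complex projective plane (Jouanolou, 1979).

- If $d=3$, then $W$ has at most seven zeros.
- If $d=2$, then at least five directions lie on the line $r=0$, so seven lie on a pair of lines.
- If $d=1$, then at least seven directions lie on the conic $r=0$.

Each case contradicts the hypothesis. So $W=0$ on a dense set, and $h$ is projective by continuity and (F4).

For seven cameras, let $\mathcal D=(0,\infty)^3$. For each nonempty $J\subset\{1,2,3\}$, take the camera whose ray through $s$ is obtained by multiplying the coordinates in $J$ by a common factor and fixing the others. Four of these cameras are projective pinholes, and three are two-slit cameras.

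After a diagonal scaling, the seven ray directions at any point are the nonzero vectors of $\{0,1\}^3$. No nonzero quadratic form vanishes on all of them. Nevertheless, $h(s)=(s_1^2,s_2^2,s_3^2)$ sends each ray into a ray of the same camera. It thus solves (4), and it is not projective. $\square$
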